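# A Uniform Switching Bound for Subanalytic Euler-Lagrange Inclusions of Max Type, without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider in $\mathbb R^n$ the problem

$$(P)\qquad\begin{cases}\text{minimize} & \displaystyle\int_a^b \Big[\ell(t,x,\dot x)+\max_i h_i(t,x)\Big]dt\\ \text{subject to} & G_j(t,x(t))\le 0,\quad x(a),\ x(b)\text{ given.}\end{cases}$$

The data are finitely many subanalytic functions of class $C^4$, for instance real analytic functions, and may depend on parameters. We assume that $\ell_{vv}$ is positive definite and that the constraints admit an interior direction. We prove that every Lipschitz solution of the Euler-Lagrange inclusion, and in particular every Lipschitz local minimizer, consists of at most $N$ arcs that solve classical Euler-Lagrange equations with multipliers. The number $N$ depends only on the data and on a compact set containing the parameters and $(t,x,\dot x)$. No linear independence or constant rank condition is imposed on the $h_i$ or the $G_j$. The number of crossings of a given subanalytic set and the total variation of $\ddot x$ are also uniformly bounded.

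*MSC:* Primary 49K21; Secondary 34A60, 32B20, 49N60.
*Key words:* Euler-Lagrange inclusion, state constraint, chattering, subanalytic set, Hardy field.

## 1. Introduction

Minimizing out the control turns an optimal control problem into a problem of Lagrange. Kinks in the cost make the resulting Lagrangian $L$ nonsmooth, and state constraints make it take the value $+\infty$. The Euler-Lagrange equation is then replaced by the inclusion

$$(\dot p(t),p(t))\in\partial^\uparrow L_t(x(t),\dot x(t))\quad\text{a.e.},\tag{1.1}$$

with $p$ absolutely continuous. It goes back to Rockafellar [16] for convex Lagrangians and to Clarke [6] for Lipschitz ones. Lai [11] studied it for Lagrangians that are neither, under a hypothesis of interior directions.

To determine an arc from (1.1), one splits the time interval into pieces on which the inclusion is an equation. Lai does so for the take-off problem $L=a|x|+b\dot x^2$, assuming a single take-off time. Multiple-arc numerical methods also need the arc structure in advance [19]. The questions arise whether such a splitting is always finite, and whether the number of pieces stays bounded when the end points and the data vary.

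For problems of higher order the answer is negative, as for $|x|+\ddot x^2$ [4] or a third order state constraint [15]. Brunovský [5] and Sussmann [18] bounded the number of switchings for linear-quadratic problems with control constraints and for continuous piecewise analytic vector fields. Pang and Shen [13] excluded accumulation of switchings for strongly regular differential variational systems. In (1.1), however, $\dot p$ is not a continuous function of $(x,p)$, and the Cauchy problem need not have a unique solution. Ballard [3] proved one-sided analyticity for impact dynamics with independent constraints, where the reaction has the opposite sign.

The closest result is that of Albrecht and Berg [1]. A geodesic avoiding one analytic obstacle has finitely many switch points, and they raised the question of a uniform bound. Yang [21, 22] treated planar semialgebraic sets and one or two obstacles in dimension three. For Hardt's related conjecture on the inner distance, see [23].

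We obtain a uniform bound for $(P)$ in every finite dimension and for any number of constraints. It follows from Theorem 1 on the inclusion

$$\ddot x\in F(t,x,\dot x)+M(t,x,\dot x)\,\partial_xV(t,x),\qquad V=\max_i h_i,\tag{1.2}$$

where $M$ is symmetric and positive definite. The surfaces $h_i=h_j$ may be singular or mutually tangent. The equations of motion along them are then singular too, and they cannot be handled as finitely many analytic vector fields on a compact set.

The proof places a hypothetical arc with unboundedly many switchings in an ultrapower and approximates it by germs from a Hardy field. Convexity shows that every approximation can be improved by a solution of one of finitely many smooth equations. Each of these equations has a best approximating solution, so the process stops at the arc itself. Successive approximation in Hardy fields is in the spirit of [2]. The energy in Lemma 8 is a one-dimensional form of Weiss's functional [20], and Lemma 1 is a familiar argument on gradient-like systems [7].

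The results are finite dimensional, $\ell$ is smooth in the velocity, and the bound is not effective.

## 2. Preliminaries and Definitions

*Definable* means globally subanalytic [8]. A continuous subanalytic function is definable on every compact box. We use cell decomposition, definable choice, and two further facts.

**(F1)** (Preparation [12].) If $f(c,\xi)$ is definable and $\xi\in\mathbb R$, there is a finite partition into cells on each of which $f=f_0(c)|\xi-\xi_0(c)|^\varrho f_1$. Here $f_0,\xi_0$ are definable, $\varrho\in\mathbb Q$, and $f_1$, $1/f_1$, $(\xi-\xi_0)\partial_\xi f_1$ are bounded.

For $\xi\in\mathbb R^d$, apply this to each variable. We get a definable family of nonempty closed sets $\Sigma_c$ of dimension $<d$, off which $f(c,\cdot)$ is $C^1$ and

$$|\nabla_\xi f|\le C|f|/\operatorname{dist}(\xi,\Sigma_c).\tag{2.1}$$

**(F2)** (Lipschitz cells [14].) In an o-minimal expansion of a real closed field, a definable set of dimension $d$ lies in finitely many graphs of definable Lipschitz maps over coordinate subspaces of dimension $\le d$. The Lipschitz constant depends only on the ambient dimension.

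**Lemma 1.** *Let $\dot X\in\mathcal F(X)$ be an upper semicontinuous inclusion in $\mathbb R^d$ with nonempty compact convex values and finitely many rest points. Let $E$ be continuous, nonincreasing along solutions, and constant only along constant ones. Given $C,\varepsilon>0$, there are $\delta>0$ and $K$ with the following property. If $|X|\le C$ on a compact interval, and $X$ is within $\delta$ of a solution on each unit subinterval, then $X$ is within $\varepsilon$ of the rest points outside $K$ unit intervals.*

**Proof.** By compactness there is $\eta>0$ such that, for small $\delta$, $E(X)$ drops by more than $\eta$ across each unit interval on which $X$ leaves the $\varepsilon$-neighborhood of the rest points. Choose finitely many levels that avoid the values of $E$ at rest points and meet every interval of length $\eta$ in the range concerned. For small $\delta$, no unit step crosses one of these levels upward. Otherwise a limit would be a solution with $E$ constant at that level. Along consecutive unit steps, each level is therefore crossed downward at most once. □

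Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ by a free ultrafilter on $\mathbb N$. We use transfer and countable saturation [9]. Elements of ${}^*\mathbb R$ are called *constants*, while $C,\varepsilon,\delta$ always denote positive real numbers.

**Lemma 2.** *Every sequence $(a_k)$ in ${}^*\mathbb R$ has a subsequence with a center $a_\infty$: either $a_k=a_\infty$ for all $k$, or the numbers $a_k-a_\infty$ have one sign and their successive ratios are all $\ge2$ or all $\le1/2$. The center may be taken in any closed interval containing the sequence. For each constant $c$, we have $|a_k-a_\infty|\le3|a_k-c|$ for all large $k$.*

**Proof.** We may assume the sequence is strictly increasing. By Ramsey's theorem, a subsequence satisfies either $a_l-a_k\ge a_k-a_j$ for all $j<k<l$, or the reverse inequality for all $j<k<l$. In the first case, use its first term as the center. In the second, saturation gives $a_\infty$ with $0<a_\infty-a_k\le a_k-a_j$ for all $j<k$. The last inequality of the lemma can fail for at most one $k$. □

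Fix positive constants $t_k$, bounded by a real number, whose successive ratios are all $\ge2$ or all $\le1/2$. Put $\tau=\log t$ and $\tau_k=\log t_k$. A prime denotes $d/d\tau$.

A *neighborhood* is an interval $[\sigma_1,\sigma_2]\subset{}^*\mathbb R$ containing all but finitely many $\tau_k$. A property holds *eventually* if it holds on some neighborhood, and *recurrently* if it holds somewhere in every neighborhood. We write $f=O(g)$ if $|f|\le C|g|$ eventually for some $C$, and $f=o(g)$ if $|f|\le\varepsilon|g|$ eventually for every $\varepsilon$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

Then $t=o(1)$, and $1=o(\tau-\sigma)$ for every constant $\sigma$. A monotone internal function eventually has constant sign.

A set $\mathcal H$ of germs of internal functions is a *tame field* if:

1. it contains $t$ and the constants, and is closed under definable functions;
2. each $f\in\mathcal H$ eventually has constant sign and is eventually $C^1$, with $f'\in\mathcal H$;
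3. $f'=O(f)$ for each $f\in\mathcal H$.

Under 1 and 2, a first order statement about elements of $\mathcal H$ is eventually true or eventually false. So $\mathcal H$ is a model of the theory of definable sets, and we may speak of objects *definable over $\mathcal H$*. Any two elements satisfy $f=O(g)$ or $g=o(f)$. A bounded element has a real limit, and its derivative is $o(1)$. Applying this to $f/g$ gives

$$f\asymp g,\quad g'=O(g)\quad\Longrightarrow\quad f'=O(f).\tag{2.2}$$

The germs $f(c,t)$, with $f$ definable and $c$ constant, form a tame field by (2.1). From now on $\mathcal H$ is a **maximal** tame field, which exists by Zorn's lemma.

**Lemma 3.** *$\mathcal H$ is closed under integration. For $0<g\in\mathcal H$ there is $0<\mathcal Ig\in\mathcal H$ with $|(\mathcal Ig)'|=g$ such that:*

*(a) an internal function that is $O(g)$, or $o(g)$, has a primitive that is $O(\mathcal Ig)$, or $o(\mathcal Ig)$, respectively;*

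*(b) if $P$ is internal and $P'\ge g$ as measures, then $\mathcal Ig=O(P)$.*

**Proof.** Suppose $P'\in\mathcal H$ but $P\notin\mathcal H$. For $f\in\mathcal H$, the germ $P-f$ is strictly monotone, so it eventually has a nonzero sign. By cell decomposition, the definable functions of $P$ over $\mathcal H$ satisfy 1 and 2. The derivative of $P-f$ changes by a bounded factor on unit intervals, while $P-f$ keeps its sign. Hence $(P-f)'=O(P-f)$. Now (F1) and (2.2) give 3, contrary to maximality.

Let $P'=g$, let $c$ be a center of the sequence $P(\tau_k)$, and put $\mathcal Ig=|P-c|$. This germ is not $\asymp$ to any constant. Integration from the end of a neighborhood where $\mathcal Ig$ is smaller proves the first part of (a). For an integrand that is $o(g)$, it gives for each $\varepsilon$ a primitive bounded by $\varepsilon\mathcal Ig$. Two such primitives differ by a constant that is $O(\mathcal Ig)$, hence $o(\mathcal Ig)$. This proves (a).

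In (b), $P$ keeps its sign on a neighborhood. So $|P(\tau)|\ge|\mathcal Ig(\tau)-\mathcal Ig(\sigma)|$ for one of its ends $\sigma$, which proves (b). □

Put $\mathcal I0=0$. Call $0\le\omega\in\mathcal H$ *summable* if it has a bounded primitive, or equivalently if $\mathcal I\omega=o(1)$. Positive powers of $t$ are summable, and so is $|f'|$ for bounded $f\in\mathcal H$.

For summable $\omega$ and $0<\psi\in\mathcal H$ we have $\mathcal I(\omega\psi)=o(\psi)$. This is clear if $\psi$ is $\asymp$ to a constant. Otherwise $|\psi'/\psi|$ is not summable, so $\omega\psi=o(\psi')$.

Define

$$\mathcal Dv=v''-v'=t^2\ddot v,\qquad \|v\|=|v-v'|+|v'|,\qquad \mathcal Jg=\mathcal Ig+t\,\mathcal I(g/t).$$

Note that $(v-v')'=-\mathcal Dv$ and $(v'/t)'=\mathcal Dv/t$. By Lemma 3, $\mathcal J$ preserves and reflects the relations $O$ and $o$. For $\psi\in\mathcal H$ and summable $\omega$,

$$g=O(\mathcal Jg),\qquad \mathcal J|\mathcal D\psi|=O(\psi),\qquad \mathcal J(\omega|\psi|)=o(\psi),\qquad \omega\,\mathcal Jg=o(g).\tag{2.3}$$

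For $g>0$, suitable signs in $\pm\mathcal Ig\pm t\,\mathcal I(g/t)$ give $0<\phi\asymp\mathcal Jg$ with $\mathcal D\phi=\pm g$.

A vector germ $u$ is *regular* if $u=\hat u+o(\hat u)$ for a vector $\hat u$ over $\mathcal H$, possibly zero.

**Lemma 4.** *Let $A,B$ be continuous internal vector functions, and put $\chi=|A|+t|B|$. Consider the inequalities*

$$\operatorname{osc}_IA\le\sup_I m,\qquad \operatorname{osc}_IB\le\sup_I(m/t).\tag{2.4}$$

*(a) If (2.4) holds with $m=\chi/8$ for all subintervals $I$ of $[\sigma_1,\sigma_2]$, then $\psi/2\le\chi\le2\psi$ there, where $\psi=|A(\sigma_1)|+t|B(\sigma_2)|$.*

*(b) Let $\phi,r\in\mathcal H$ be nonnegative, with $r\le\chi$ recurrently. Suppose that for some $C$ and every $\varepsilon$, (2.4) holds on all subintervals of some neighborhood with $m=\varepsilon(\chi+r)+C\phi$. Then either $\chi=O(\phi)$, or $(A,tB)=(A_0,tB_0)+o(\chi)$ with constant $A_0,B_0$.*

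**Proof.** (a) The function $\psi$ increases and $\psi/t$ decreases. With $K=\max\chi/\psi$, we get $|\chi-\psi|\le K\psi/4$, so $K\le4/3$. If $\psi=0$, add a positive number to $\psi$ and let it tend to zero.

(b) Take $\varepsilon=1/256$ and put $\lambda=16(\varepsilon r+C\phi)$. Part (a) applies on every interval where $\chi\ge\lambda$.

Suppose $\chi<\lambda$ recurrently. On a component of $\{\chi>\lambda\}$ between two such points, we have $\chi\le2(c_0+c_1t)$ with constants $c_0,c_1\ge0$, and $c_0+c_1t\le2\lambda$ at both ends. Since $\lambda$ and $\lambda/t$ are monotone, $\chi\le8\lambda=r/2+128C\phi$ eventually. As $r\le\chi$ recurrently, it follows that $r=O(\phi)$ and $\chi=O(\phi)$.

Otherwise $\chi\asymp c_0+c_1t$. If this is not $O(\phi)$, then (2.4) holds with $m=\varepsilon\chi$ for every $\varepsilon$, and either $\chi\asymp c_0$ or $\chi\asymp c_1t$. In the first case $A/c_0$ converges, and comparison with the right end of a neighborhood gives $tB=o(c_0)$. In the second case $B/c_1$ converges, and comparison with the left end gives $A=o(c_1t)$. □

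**Lemma 5.** *Let $\Phi$ be definable over $\mathcal H$ and globally Lipschitz with a summable constant $\omega$. Then every internal solution of*

$$\mathcal Dv=\Phi(v,v')\tag{2.5}$$

*belongs to $\mathcal H^n$.*

**Proof.** The vector $z=(v-v',v')$ solves $z'=\Lambda z+\Phi_1(z)$. Here $\Lambda$ is diagonal with entries $e_i\in\{0,1\}$, and $\Phi_1$ is $C\omega$-Lipschitz.

*A linear statement.* Suppose $u'=\Lambda u+\rho+O(\omega u)$, with $\Lambda$ of this form and each component of $\rho$ regular. We claim that $u$ is regular.

By Lemma 3, the equation $\tilde u'=\Lambda\tilde u+\rho$ has a solution $\tilde u=\hat u+o(\hat u)$, where $\hat u_i=\pm t^{e_i}\mathcal I(|\hat\rho_i|t^{-e_i})$. Apply Lemma 4(b) to $u$ with $r=0$ and $\phi=|\hat u|$. Either $u$ is regular or $u=O(\hat u)$. In the latter case, integrating $(u_i-\tilde u_i)t^{-e_i}$ gives $u_i=\hat u_i+c_it^{e_i}+o(\hat u)$ with constants $c_i$. By Lemma 3(b), $\hat u_i=O(\hat u_i+c_it^{e_i})$. So $u$ is regular.

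*Admissible graphs.* Split the coordinates as $z=(\xi,\eta)$. Let $Z$ be a graph $\eta=\varphi(\xi)$, definable over $\mathcal H$, with a real Lipschitz constant. Put $\pi_Zz=(\xi,\varphi(\xi))$ and $u_Z=\eta-\varphi(\xi)$.

Call $Z$ *admissible* if every function of $\xi$ definable over $\mathcal H$ is regular along the solution, and $\xi$ eventually avoids each such set of lower dimension in its space. Points are admissible. For admissible $Z$, the chain rule gives

$$u_Z'=\Lambda_\eta u_Z+\rho(\xi)+O(\omega u_Z),$$

with $\rho$ definable over $\mathcal H$. So $u_Z$ is regular. If $u_Z\ne0$, translating $Z$ by $\hat u_Z$ gives an admissible graph whose deviation is $o(u_Z)$.

If some admissible $Z$ has $u_Z=0$, then all definable functions of $z$ are regular. By the equation and (2.2) they form a tame field, and maximality finishes the proof.

Suppose instead that $u_Z\ne0$ for all admissible $Z$. We show by induction on dimension that every nonempty set $S$ definable over $\mathcal H$ admits an admissible $Z$ with

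$$u_Z=o(\operatorname{dist}(z,S)).\tag{2.6}$$

This is absurd when $S$ is the whole space.

By (F2) we may assume that $S$ is a Lipschitz graph, with base coordinates $\xi$. If $S$ is admissible, a translate of $S$ satisfies (2.6). This covers dimension zero.

Suppose (2.6) fails for $S$. For each admissible $Z$, the germ $\operatorname{dist}(\pi_Zz,S)$ is regular, so it must be $O(u_Z)$. Hence $z-\pi_Sz=O(u_Z)$ for every admissible $Z$.

Let $f(\xi)$ be definable over $\mathcal H$. Let $\Sigma$ be its exceptional set in (2.1), enlarged by any given set of lower dimension. Apply the induction hypothesis to the part of $S$ over $\Sigma$. It yields $Z$ with $u_Z=o(\operatorname{dist}(\xi,\Sigma))$. Thus $\xi$ avoids $\Sigma$. By (2.1), $f(\xi)$ equals $1+o(1)$ times the value of $f$ at the $\xi$-coordinates of $\pi_Zz$, and that value is regular. So $S$ is admissible, a contradiction. □

**Lemma 6.** *In Lemma 5, suppose $\mathcal J|\Phi(0)|=O(\phi)$ with $0<\phi\in\mathcal H$. Then (2.5) has a solution with $\|v\|=O(\phi)$. Moreover, for each internal $C^1$ function $q$ there is a solution $v_*$ with this property: for every solution $v$, and some $C$, we have $\|q-v_*\|\le C\|q-v\|$ recurrently.*

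**Proof.** Choose a neighborhood $[\sigma_1,\sigma_2]$ on which $\int\omega$ is small and $\phi$, $\phi/t$ are monotone. For $A=v-v'$ and $B=v'/t$, the equation reads $A'=-\Phi$, $B'=\Phi/t$. Integrate the first from the end where $\phi$ is smaller, and the second from the end where $\phi/t$ is smaller. The resulting operator is a contraction in the norm $\sup\|v\|/\phi$. Zero end values give the first assertion.

With $1$ in place of $\phi$, the same argument parametrizes all solutions by $(A(\sigma_1),B(\sigma_2))$. By Lemma 4(a), the norm of the difference of two solutions lies within a factor $2$ of $|\Delta A(\sigma_1)|+t|\Delta B(\sigma_2)|$.

Let $v_k$ be the solution with the same Cauchy data as $q$ at $\tau_k$. Apply Lemma 2 to each coordinate of the parameters of $v_k$. Let $v_*$ be the solution whose parameters are the centers. Along the subsequence, the last assertion of Lemma 2 gives the inequality at $\tau_k$. □

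## 3. Lagrange Problem

Let $\ell(t,x,v)$, $h_i(t,x)$ and $G_j(t,x)$ depend on a finite dimensional parameter $\theta$, which we suppress. We assume:

**(H1)** These finitely many functions are subanalytic and $C^4$ in all variables, including $\theta$, and $\ell_{vv}$ is positive definite.

**(H2)** At each feasible $(t,x)$ there is a vector $e$ with $\nabla G_j\cdot e<0$ for all active $j$.

Gradients are taken in $x$. Condition (H2) is the Mangasarian-Fromovitz condition. It makes $L=\ell+V+I_{\{G\le0\}}$, with $V=\max h_i$, directionally Lipschitzian in the sense of [17]. By the calculus of [17], inclusion (1.1) says that $x$ is feasible and

$$p=\ell_v,\qquad \dot p=\ell_x+\zeta+\sum_j\lambda_j\nabla G_j,\qquad \zeta\in\partial_xV,\quad \lambda_j\ge0,\quad \lambda_jG_j=0.\tag{3.1}$$

The next reduction uses standard arguments; compare Hager [10] for independent constraints.

**Proposition.** *Assume (H1) and (H2). Every Lipschitz local minimizer of $(P)$, in the $W^{1,\infty}$ norm, satisfies (3.1) with $p$ Lipschitz. For each compact set $\mathcal K$ there is $\Lambda_0$ such that every solution of (3.1) with $(\theta,t,x,\dot x)\in\mathcal K$ has Lipschitz velocity and solves (1.2) with*

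$$M=\ell_{vv}^{-1},\qquad F=M(\ell_x-\ell_{vt}-\ell_{vx}v),$$

*and with $V$ replaced by $\max_{i,j}(h_i+\Lambda_0G_j)$, where $G_0=0$ is included.*

**Proof.** We begin with the second assertion. Strong convexity of $\ell$ in $v$ on compact sets makes $\dot x$ absolutely continuous. Then $\ddot x=F+M(\zeta+\nu)$ with $\nu=\sum\lambda_j\nabla G_j$. By (H2) and compactness, $\sum\lambda_j\le C|\nu|$.

Almost everywhere on $\{G_j=0\}$ the second derivative of $G_j(t,x(t))$ vanishes, so $|\nabla G_j\cdot\ddot x|\le C$ there. Hence $\nu\cdot M\nu\le C|\nu|$, and $\sum\lambda_j\le\Lambda_0$. The assertion follows.

Now let $x$ be a local minimizer, and put $\eta=(t-a)(b-t)$. Suppose $\xi\in C^1$ satisfies $\nabla G_j\cdot\xi<0$ wherever $G_j(t,x(t))=0$. Then $x+s\eta\xi$ is feasible for small $s>0$. Such $\xi$ exist by (H2). The derivative of the cost in the direction $\eta\xi$ is sublinear in $\xi$ and nonnegative on this open cone.

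Separation gives a measurable $\zeta\in\partial_xV$ and locally finite measures $\nu_j\ge0$ on $(a,b)$, carried by $\{G_j=0\}$. With $p=\ell_v$ they satisfy

$$dp=(\ell_x+\zeta)\,dt+\sum\nabla G_j\,d\nu_j .$$

So $\dot x$ is locally of bounded variation.

At a zero of $G_j(t,x(t))$, the derivative of this function can jump only downward. The jumps therefore satisfy $[p]\cdot[\dot x]\le0$, and so they vanish. That derivative is now continuous, locally of bounded variation, and zero on $\{G_j=0\}$. Its differential thus gives no mass to this set.

Let $\nu^s=\sum\nu_j^s$ be the sum of the singular parts, and write $d^sp=\varpi\,d\nu^s$. It follows that $\varpi\cdot M\varpi=0$ holds $\nu^s$-a.e. But $\varpi$ is a convex combination of active gradients, so (H2) forces $\nu^s=0$. The bound already proved makes $p$ Lipschitz. □

## 4. Euler-Lagrange Inclusion

**Theorem 1.** *Let $\mathcal K$ be a compact set of points $(\theta,t,x,v)$. Near $\mathcal K$, let $F$ and $M$ be locally Lipschitz and subanalytic, with $M$ symmetric and positive definite, and let the finitely many $h_i$ be $C^4$ and subanalytic. Let $(Z_\gamma)$ be a definable family of subsets of $\mathbb R^{1+2n}$.*

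*Then there is $N$ such that, for every $\gamma$ and every solution $x\in W^{2,1}(a,b)$ of (1.2) with $(\theta,t,x,\dot x)\in\mathcal K$, the set $\{t:(t,x(t),\dot x(t))\in Z_\gamma\}$ has at most $N$ boundary points.*

**Proof.** The proof has five steps.

### Step 1. An arc with infinitely many switchings

If the theorem fails, an ultraproduct of counterexamples gives an internal solution $x$ with infinitely many boundary points. By Lemma 2, after translating and possibly reversing time, a sequence $t_k$ of them has center $0$ and is as in Section 2.

We shall prove that $x\in\mathcal H^n$. Membership of $(t,x,\dot x)$ in $Z_\gamma$ is then eventually constant, which is a contradiction.

Everything takes place in a small real box, on which the data are definable. A linear change of variables makes $M=I$ at the standard part of the point of the arc at time $0$. Adding $C|x|^2$ to all $h_i$ and correcting $F$ makes $V$ convex in $x$. Write $\ddot x=F+M\mu$ with $\mu\in\partial_xV$. Both $\mu$ and $\ddot x$ are bounded.

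A *reference* is an element $y\in\mathcal H^n$ with $\|x-y\|=O(t^2)$. An example is $x(0)+t\dot x(0)$. Any other reference differs from this one by $O(t^2)$. So by axiom 3, $\ddot y$ and all $\tau$-derivatives of $y$ are bounded.

In Steps 2–4 we fix a reference $y$ and put $q=x-y$, $\chi=\|q\|$. The letter $\omega$ denotes a summable element $\ge t^{1/2}$, which may be enlarged finitely many times.

### Step 2. Modes

At each time choose an active index $i$, and put $k_j=h_j-h_i$ for the other active $j$. Among sets $J$ of these indices, choose one maximizing $(t/\chi)^{|J|}$ times the volume spanned by the $\nabla k_j(t,y)$, $j\in J$. If $\chi=0$, choose a maximal independent family of largest volume.

Compare $J$ with the sets obtained by adding, exchanging or deleting an index. Every $\nabla k_j(t,y)$ is then within $\chi/t$ of a combination of the chosen vectors with coefficients in $[-1,1]$. Each chosen vector is at distance at least $\chi/t$ from the span of the other chosen ones.

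Call $\alpha=(i,J)$ the *mode*, and let $E_\alpha$ be its set of times. Discard the modes for which $E_\alpha$ is null in some neighborhood. Statements "on $E_\alpha$" hold eventually and almost everywhere.

Let $k=(k_j)_{j\in J}$, and let $K$ be its Jacobian in $x$. Let $d\in\mathcal H$ be the minimum of $t$ and the least singular value of $K(t,y)$, with $d=t$ if $J$ is empty. Then $d>0$, and on $E_\alpha$

$$\chi=O(td),\qquad \mu=\nabla h_i(t,x)+K(t,x)^T\lambda+O(\chi/t),\qquad \lambda=O(1).\tag{4.1}$$

Choose any square matrix $S$ over $\mathcal H$ such that $Q=SK(t,y)$ has singular values $\asymp1$. The *mode equation*, for an unknown arc $X$ and a multiplier $\lambda$, is

$$\ddot X=F+M(\nabla h_i+K^T\lambda),\qquad \mathcal D[Sk(t,X)]=0.\tag{4.2}$$

On $E_\alpha$ the arc $x$ satisfies the second equation exactly, and the first up to $O(\chi/t)$.

Write $X=y+v$, $u=(v,v')$ and $\Phi=\mathcal Dv$, and work in the ball $|u|\le t^{1/2}d$. Since $S=O(1/d)$, the partial derivatives of $\hat k(\tau,v)=Sk(t,y+v)$ up to order four are $O(1/d)$. The second equation reads

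$$\hat k_v\Phi+\Theta(u)=0,\qquad \Theta=\hat k_{\tau\tau}-\hat k_\tau+2\hat k_{\tau v}v'+\hat k_{vv}(v',v').$$

The derivative of $\Theta$ in $u$ is $O(|Q'|+|Q''|+|u|/d)$, so it is bounded by $\omega$. Also $\hat k_v=Q+o(1)$. Thus (4.2) determines $\Phi=\Phi_\alpha(u)$ and $\lambda=\lambda_\alpha(u)$ as functions definable over $\mathcal H$. Put $\rho_\alpha=\Phi_\alpha(0)$.

Let $(u,\Phi,\lambda)$ and $(\tilde u,\tilde\Phi,\tilde\lambda)$ solve these algebraic equations, the first triple with an error $e/t^2$ in the first equation. Put $\nu=t^2S^{-T}(\lambda-\tilde\lambda)$, and let $\tilde M,\tilde Q$ be the values of $M,\hat k_v$ at $\tilde u$. Subtraction gives

$$\Phi-\tilde\Phi=\tilde M\tilde Q^T\nu+O\big((t+t|K^T\lambda|+t^2|\lambda|)|u-\tilde u|+|e|\big),$$
$$\tilde Q(\Phi-\tilde\Phi)=O\big((\omega+|\Phi|/d)|u-\tilde u|\big).$$

The matrix $\tilde Q\tilde M\tilde Q^T$ has a bounded inverse, and $t^2K^T\lambda=O(t^2+|\Phi|+|e|)$. Therefore

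$$|\Phi-\tilde\Phi|+t^2d\,|\lambda-\tilde\lambda|\le C(\omega+t^2|\lambda|+|\Phi|/d)|u-\tilde u|+C|e|.\tag{4.3}$$

Comparing the arc $x$ with $\tilde u=0$, and using (4.1), we obtain on $E_\alpha$

$$\mathcal Dq=\rho_\alpha+O(t|\rho_\alpha|+\omega\chi),\qquad t^2\lambda_\alpha(0)=O(t+t|\rho_\alpha|/d).\tag{4.4}$$

Suppose $\rho_\alpha=O(td)$. Comparing $0$ with any $u$ in (4.3) shows that $\Phi_\alpha/d$ and $t^2\lambda_\alpha$ are $O(t^{1/2})$ on the ball. A second use of (4.3) gives:

$$\text{if }\rho_\alpha=O(td),\text{ then }\Phi_\alpha\text{ is }C\omega\text{-Lipschitz on }|u|\le t^{1/2}d.\tag{4.5}$$

Next let $M_0=I+o(1)$ and $F_0$ be the values of $M$ and $F$ along $y$. Put $\bar\mu=M_0^{-1}(\ddot y-F_0)$, and define

$$U(\xi)=t^2[V(t,y+\xi)-\bar\mu\cdot\xi],\qquad \zeta_\alpha=M_0^{-1}\rho_\alpha,\qquad c_\alpha=t^2\big(h_i+\lambda_\alpha(0)\cdot k\big)(t,y).$$

The function $U$ is convex. On $E_\alpha$, its subgradient $t^2(\mu-\bar\mu)$ at $q$ equals $\zeta_\alpha+O(t|\rho_\alpha|+\omega\chi)$. There $k(t,x)=0$, so Taylor expansion of $h_i+\lambda_\alpha(0)\cdot k$ gives

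$$\begin{gathered}U(q)=c_\alpha+\zeta_\alpha\cdot q+R,\\ |R|+|R'|=O\big(t\chi(\chi+|\rho_\alpha|)\big),\qquad R''=O\big(t(\chi+|\rho_\alpha|)^2\big).\end{gathered}\tag{4.6}$$

Here we used $t^2(1+|\lambda_\alpha(0)|)\chi=O(t(\chi+|\rho_\alpha|))$, which follows from (4.1) and (4.4). The identity in (4.6) may be differentiated twice almost everywhere on $E_\alpha$.

Let $r_\alpha$ be the least $r\in[0,t]$ for which there are $|\xi|\le r$ and $\eta\in\partial U(\xi)$ with

$$|\eta-\zeta_\alpha|\le C(t|\rho_\alpha|+\omega r),\qquad |U(\xi)-c_\alpha-\zeta_\alpha\cdot\xi|\le Ctr(r+|\rho_\alpha|).$$

For large $C$, the value $r=\chi$ qualifies on $E_\alpha$. So $r_\alpha$, together with suitable $\xi$ and $\eta$, can be chosen in $\mathcal H$. Put $r=\max_\alpha r_\alpha$. Then $r\le\chi$ recurrently.

Let $\alpha_0$ be a mode with least $|\rho_\alpha|$, and put $c=c_{\alpha_0}$. The subgradient inequality at the chosen points gives, eventually and for every mode,

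$$\begin{gathered}c_\alpha-c=O\big((|\rho_\alpha|+\omega r)r\big),\\ U(q)\ge c_\alpha+\zeta_\alpha\cdot q-C(t|\rho_\alpha|+\omega r)(r+\chi).\end{gathered}\tag{4.7}$$

### Step 3. Steep modes are negligible

**Lemma 7.** *Let $f>0$ be one of the $|\rho_\alpha|$, and suppose $\chi=o(\mathcal Jf)$. Call a mode steep if $f=O(\rho_\alpha)$, and gentle otherwise. Then gentle modes exist. Let $g$ be the largest $|\rho_\alpha|$ among them. There are an internal function $w$ and $0\le g_1\in\mathcal H$ such that*

$$\|w\|=o(\chi+r+\mathcal Jg),\qquad \mathcal Jg_1=o(r+\mathcal Jg),$$

*and, as measures,*

$$|\mathcal Dq|\,1_{\rm steep}\le C(\mathcal Dw+g_1+\omega\chi).\tag{4.8}$$

**Proof.** We have $r=o(\mathcal Jf)$. So by (2.3), $\omega(\chi+r)=o(f)$ for every summable $\omega$.

Put $w=(U(q)-c)/f$. Since $U(q)$ is a maximum of functions with Lipschitz derivatives, the singular part of $w''$ is nonnegative.

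Fix $\alpha$, and put $P=\zeta_\alpha/f$ and $e=(c_\alpha-c)/f$. The arctangents of the components of $P$ are bounded, so we may assume $|P'|+|P''|\le\omega(1+|P|^2)$. By (4.6), on $E_\alpha$,

$$\mathcal Dw=P\cdot\mathcal Dq+\mathcal De+O\big(\omega(1+|P|^2)\chi+t(\chi+|\rho_\alpha|)^2/f\big).$$

If $\alpha$ is steep, then $e=|P|\psi$ with $\psi=O(r)$, by (4.7). By (2.3), $\mathcal D\psi=o(f)$, and hence $\mathcal De=o(f|P|^2)$. With (4.4) we get $\mathcal Dw=(1+o(1))f|P|^2$. Thus

$$f+|\mathcal Dq|\le C\,\mathcal Dw\quad\text{at steep times.}\tag{4.9}$$

If all modes were steep, Lemma 3(b), applied to $w'-w$ and to $w'/t$, would give $\mathcal Jf=O(\|w\|)$. But then $\|w\|=O(\chi)$ on $E_{\alpha_0}$, by (4.6). So gentle modes exist.

If $\alpha$ is gentle, then $P=o(1)$ and $e=o(r)$. On $E_\alpha$ we have $\|w\|=o(\chi+r)$ and $|\mathcal Dw|\le g_1+\omega\chi$, where

$$g_1=C\Big(g^2/f+\sum_{\rm gentle}|\mathcal De|\Big).$$

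This proves (4.8) and the estimate for $g_1$.

It remains to estimate $\|w\|$ at steep times. Put $\Gamma=\chi+\|r+\mathcal Jg\|$. Since $\mathcal D(r+\mathcal Jg)=o(f)$, inequality (4.9) gives at steep times

$$-C\,\mathcal Dw\le\Gamma'\le\Gamma+C\,\mathcal Dw.$$

Fix a small $\delta$. Almost everywhere that $w'-\delta\Gamma$ is positive, the time is steep and the derivative of this function is nonnegative. The singular part of its derivative is nonnegative too. So $(w'-\delta\Gamma)^+$ is nondecreasing. It vanishes recurrently, hence eventually.

In the same way $(w-w'-\delta\Gamma)^+$ is nonincreasing and vanishes eventually. Finally, (4.7) for $\alpha_0$ gives $w\ge-\delta\Gamma$. These three inequalities imply $\|w\|\le4\delta\Gamma$. □

### Step 4. Every reference can be improved

**Lemma 8.** *There is $\hat q\in\mathcal H^n$ with $\|q-\hat q\|=o(\|\hat q\|)$. Moreover, $\mathcal J|\rho_{\alpha_0}|=O(\chi)$.*

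**Proof.** The second assertion follows from the first. Otherwise $\chi=o(\mathcal J|\rho_{\alpha_0}|)$, and Lemma 7 with $f=|\rho_{\alpha_0}|$ would produce a gentle mode, which is impossible.

For the first assertion, start by calling all modes gentle, with $w=g_1=0$ and $g=\max|\rho_\alpha|$. We show that any splitting with the properties in Lemma 7 leads either to the assertion, or to $g>0$ and $\chi=o(\mathcal Jg)$. In the latter case, Lemma 7 with $f=g$ gives a new splitting with fewer gentle modes. So the process ends.

By (4.4) and (4.8),

$$|\mathcal Dq|\le C\,\mathcal Dw+C(g+g_1+\omega\chi).$$

Integrate this with the weights $1$ and $1/t$, recalling that $\mathcal Dw=(w'-w)'$ and $\mathcal Dw/t=(w'/t)'$. We obtain the hypothesis of Lemma 4(b) for $A=q-q'$, $B=q'/t$ and $\phi=\mathcal Jg$. So either $\hat q=A_0+tB_0$ works, or $\chi=O(\mathcal Jg)$. In the latter case $r=O(\mathcal Jg)$. If $g=0$, then $q=0$ and we are done.

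Let $g>0$. Choose $0<\phi\asymp\mathcal Jg$ with $\mathcal D\phi=\kappa g$, where $\kappa=\pm1$. Put

$$Y=q/\phi,\qquad \beta=g/\phi,\qquad \gamma=2\phi'/\phi-1,\qquad s=\lim\phi'/\phi\in\mathbb R.$$

Then $Y$ and $Y'$ are bounded, $\gamma\to2s-1$, and $\kappa\beta\to s(s-1)$. By (2.3), $\beta$ is not summable, and $g_1+\omega\chi=o(g)$. We have

$$Y''+\gamma Y'=\beta(\mathcal Dq/g-\kappa Y).$$

For gentle $\alpha$, let $e_\alpha=\lim\zeta_\alpha/g$ and $m_\alpha=\lim(c_\alpha-c)/(g\phi)$. These limits are finite by (4.7). Define the real convex polyhedral function

$$W(Y)=\max_{\rm gentle}(m_\alpha+e_\alpha\cdot Y).$$

On a gentle $E_\alpha$, we have $\mathcal Dq/g=e_\alpha+o(1)$ by (4.4). By (4.6) and (4.7), $e_\alpha$ is there an $o(1)$-subgradient of $W$ at $Y$.

For steep times put $\tilde w=w/\phi$. Then $\tilde w$ and $\tilde w'$ are $o(1)$, and

$$\mathcal Dw/\phi=\tilde w''+\gamma\tilde w'+\kappa\beta\tilde w.$$

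Divide (4.8) by $\phi$ and integrate, using that $\gamma$ is bounded and monotone. Since $g=O(\mathcal Dq)$ at steep times, we arrive at

$$Y''+\gamma Y'=\beta(Z-\kappa Y)+\eta,\qquad \int_I|\eta|\le o(1)\Big(1+\int_I\beta\Big),\tag{4.10}$$

uniformly in the interval $I$. Here $Z$ is an $o(1)$-subgradient of $W$ at $Y$.

The function $\Psi=W-\kappa|Y|^2/2$ has finitely many critical points, since each face on which $W$ is affine contains at most one in its relative interior. We distinguish two cases.

*Case $s\ne0,1$.* Put $\beta_0=|s(s-1)|$. By compactness and transfer, on unit intervals $(Y,Y')$ is eventually as close as we wish to solutions of

$$Y''+(2s-1)Y'\in\beta_0\,\partial\Psi(Y).$$

If $s\ne1/2$, the function $E=(2s-1)(|Y'|^2/2-\beta_0\Psi(Y))$ has derivative $-(2s-1)^2|Y'|^2$ along these solutions. If $s=1/2$, then $\kappa=-1$ and $\Psi$ is convex, with a minimizer $Y_0$. In that case $E=-(Y-Y_0)\cdot Y'$ has derivative $\le-|Y'|^2$.

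*Case $s\in\{0,1\}$.* Now $\beta\to0$ and $\gamma\to\gamma_0=\pm1$. Integrating (4.10) over long intervals of real length, in the damped direction, gives $Y'=o(1)$. Use the new time $\vartheta=\int\beta\,d\tau$. Integration of (4.10) shows that on unit $\vartheta$-intervals $Y$ is eventually as close as we wish to solutions of

$$\gamma_0\,dY/d\vartheta\in\partial\Psi(Y).$$

Along these, $E=-\gamma_0\Psi(Y)$ has derivative $-|dY/d\vartheta|^2$.

In both cases Lemma 1 applies, by transfer. Any finite number of unit intervals is eventually avoided; in the second case this holds because $\beta$ is not summable. So $(Y,Y')$ converges to a single rest point $(Y_*,0)$. If $Y_*\ne0$, take $\hat q=\phi Y_*$. If $Y_*=0$, then $\chi=o(\mathcal Jg)$. □

### Step 5. The improvements stop

Suppose $x\notin\mathcal H^n$. By Lemma 8, for every reference $y$ the size $\|x-y\|$ is $\asymp$ to a positive element of $\mathcal H$. We construct references $y_1,y_2,\dots$, selecting a mode at each stage. The reference $y_1$ is arbitrary.

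Given $y_l$, Lemma 8 provides a reference $y$ with

$$\|x-y\|\asymp\phi=o(\|x-y_l\|),\qquad 0<\phi\in\mathcal H.$$

Carry out Step 2 at $y$. For a mode selected at an earlier stage, keep the matrix $S$ used at that stage. This is permitted: by (4.1), $y$ differs from the reference of that stage by $O(td)$, so $SK$ has changed by $O(t)$.

Select the mode $\alpha=\alpha_0$. By Lemma 8 and (4.1), $\mathcal J|\rho_\alpha|=O(\phi)$ and $\phi=O(td)$. Thus (4.5) applies. Extend $\Phi_\alpha$ outside its ball by radial projection.

Lemma 6, with $q=x-y$, gives a best solution $v_*$ of $\mathcal Dv=\Phi_\alpha(v,v')$. By Lemma 5, $v_*\in\mathcal H^n$. Some solution has $\|v\|=O(\phi)$, so $\|v_*\|\le C\phi$ holds recurrently, and hence eventually. In particular $v_*$ stays inside the ball.

Put $y_{l+1}=y+v_*$. This reference solves the mode equation (4.2), and

$$\|x-y_{l+1}\|=o(\|x-y_l\|).$$

No mode is selected twice. Indeed, suppose $\alpha$ is selected at stages $j<l$. Then $y_{l+1}$ solves the same equation (4.2) as $y_{j+1}$, and it lies inside the ball of stage $j$. The choice of $v_*$ at stage $j$ gives $\|x-y_{j+1}\|\le C\|x-y_{l+1}\|$ recurrently. This contradicts $\|x-y_{l+1}\|=o(\|x-y_{j+1}\|)$.

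There are only finitely many pairs $(i,J)$, so the construction cannot continue indefinitely. Hence $x\in\mathcal H^n$, and Theorem 1 is proved. □

We now return to problem $(P)$.

**Theorem 2.** *Assume (H1) and (H2), and let $\mathcal K$ be compact. There is $N$ with the following property. Let $x$ be a Lipschitz local minimizer of $(P)$, or any Lipschitz solution of (1.1), with $(\theta,t,x,\dot x)\in\mathcal K$. Then $[a,b]$ splits into at most $N$ intervals, inside each of which the active sets of the $h_i$ and the $G_j$ are constant and*

$$\frac d{dt}\ell_v=\ell_x+\nabla h_i+K^T\lambda,\qquad k(t,x)=0.\tag{4.11}$$

*Here $i$ is active, and $k$ is a fixed list of active functions $h_{i'}-h_i$ and $G_j$ whose Jacobian $K$ has full row rank. If the data are analytic, $x$ is analytic inside each interval. Moreover, $\ddot x$ has a representative of total variation at most $N$, and the conclusion of Theorem 1 holds for these arcs.*

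**Proof.** By the Proposition, Theorem 1 applies. Use it for the sets defined by the signs of the functions $h_{i'}-h_i$ and $G_j$, and by the signs of the Gram determinants of all subfamilies of their gradients. This gives a bounded number of intervals, inside which the active sets and all ranks are constant.

On each interval, choose active functions whose gradients form a basis of the span of all the active ones. Then (3.1) gives (4.11). Differentiating $k=0$ twice determines $\lambda$, because $KMK^T$ is invertible. So $\ddot x$ equals one of finitely many definable functions of $(\theta,t,x,\dot x)$. That function is continuous along the open piece, and analytic if the data are.

By Theorem 1, each component of $\ddot x$ crosses any given level a bounded number of times, uniformly in the level. Since $\ddot x$ is uniformly bounded, the coarea formula bounds its total variation. □

**Theorem 3.** *Let $\Omega=\{x\in\mathbb R^n:G_j(x)\le0\text{ for all }j\}$ be compact and satisfy (H2). Let the $G_j$ and a Riemannian metric on $\mathbb R^n$ be subanalytic and $C^4$. Then there is $N$ such that every locally shortest curve in $\Omega$ of length $T$ changes its set of active constraints at most $N(1+T)$ times.*

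**Proof.** Parametrized by arc length, the curve minimizes the energy on short intervals. By the Proposition it satisfies (3.1) locally, and therefore globally. Apply Theorem 2 to its pieces of length at most one. □

**Example.** As a vector form of the take-off problem in [11], consider

$$\text{minimize}\quad\int_0^1\Big[\sum_{l=1}^m|P_l(t,x)|+|\dot x|^2\Big]dt,\qquad x\in W^{1,2}([0,1],\mathbb R^n).$$

The end points are given in the unit ball. The $P_l$ are polynomials of degree at most $D$ with coefficients in $[-1,1]$. Their zero sets may have arbitrary singularities and tangencies.

**Solution.** Minimizers exist, and comparison with a straight line bounds them uniformly. The first variation then bounds $\ddot x$, and hence $\dot x$. The potential is the maximum of the polynomials $\sum\pm P_l$. Take the coefficients as the parameter $\theta$. By Theorem 2, every minimizer consists of at most $N(n,m,D)$ analytic arcs.

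Two hypotheses of Theorem 1 cannot be dropped. First, the maximum cannot be replaced by a minimum. For $V=-|x|$, the solutions of $\ddot x=-\operatorname{sign}x$ with small amplitude switch arbitrarily often.

Second, $M$ must be symmetric. Identify $\mathbb R^2$ with $\mathbb C$, and let $V=|x_1|+|x_2|$. Let $M$ be multiplication by $(1+32i)/10$, which is positive definite but not symmetric. Put

$$x(1+u)=1+\frac{13+6i}{5}\,u+\frac{-31+33i}{20}\,u^2\quad(0\le u\le2),\qquad x(3t)=9i\,x(t).$$

On $[1,3]$ the arc lies in the first quadrant, and $\ddot x=M(1+i)$. Also $x(3)=9i\,x(1)$ and $\dot x(3)=3i\,\dot x(1)$. So $x\in W^{2,\infty}(0,3)$ solves $\ddot x\in M\,\partial V(x)$ and crosses the axes infinitely often.
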